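# Singular Value Plots of Systems of Given Order, up to a Change of the Gain Scale

Claude

*Autonomous unpublished manuscript*

The Hamiltonian test behind $H_\infty$ computations shows that the singular value curves of a real stable system with $n$ states cross a horizontal line at most $n$ times in total. We prove a converse. Continuous functions $\varphi_1\ge\dots\ge\varphi_r$ on $[0,\infty]$ obey this bound if and only if they are uniform limits, after increasing changes of the gain scale, of the $r$ largest singular values of systems with $n$ states. The numbers of inputs and outputs are left free, and systems $D+R/(s+1)$ with $\operatorname{rank}R\le n$ suffice. In general, neither the rescaling nor the freedom in the number of inputs can be given up. With three states and $m$ inputs, the largest singular value has at most $m+2$ peaks, and this bound is attained.

*Keywords:* $H_\infty$-norm, singular value plot, Hamiltonian pencil, secondary peaks, inverse problem, real algebraic curve

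## 1. Introduction

Algorithms for the $H_\infty$-norm see a system through its singular value plot. Much of what they use is ordinal information, such as where the plot exceeds a level, or which of two peaks is higher. This paper determines the ordinal patterns that can occur when only the number of states is known.

A *system of order* $n\ge1$ is a transfer matrix
$$T(s)=C(sI-A)^{-1}B+D$$
with real data and a Hurwitz matrix $A$ of size $n\times n$. The realization need not be minimal. If $T$ has $m$ inputs, we write $\sigma_1(\omega)\ge\dots\ge\sigma_m(\omega)$ for the square roots of the eigenvalues of $T(j\omega)^{\mathsf H}T(j\omega)$, and we put $\sigma_k=0$ for $k>m$. These functions are continuous on the compact interval $[0,\infty]$.

Our question comes from the proximity control algorithm of Apkarian, Noll and Prot [1]. Their inexpensive model of the objective [1, Section 10.3] keeps a gridding of the set where the plot exceeds a fixed fraction of its maximum. The gridding has to contain all secondary peaks in that set. Level crossings are located through the imaginary eigenvalues of a Hamiltonian matrix [1, Theorem 10.1], which limits their number at each level separately. *Does the order of the system impose any further restriction on how the level sets at different heights fit together?*

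We show that it does not. For functions $\varphi_1\ge\dots\ge\varphi_r$ on a subset of $[0,\infty]$, define the *crossing number*
$$\nu(\varphi)=\sup_{c\in\mathbb R}\ \sum_{k=1}^r S(\varphi_k-c),\tag{1}$$
where $S$ counts strict sign changes. The Hamiltonian test gives $\nu(\sigma_1,\dots,\sigma_r)\le n$. Conversely, every strict ordering of finitely many samples with crossing number at most $n$ is realized exactly, at the prescribed frequencies, by a system
$$T(s)=D+\frac{R}{s+1},\qquad \operatorname{rank}R\le n.\tag{2}$$
Such a system has order $n$, with $A=-I$. Moreover, every continuous $\varphi$ with $\nu(\varphi)\le n$ is a uniform limit of rescaled plots of systems (2). In both statements the numbers of inputs and outputs may grow, and only the $r$ largest singular values are prescribed.

The level test is due to Boyd, Balakrishnan and Kabamba [6] and underlies the algorithms in [5, 7, 4]. Regularity of the plot near a peak is treated in [5, 10]. Critical points of the associated algebraic curve are used to compute the norm in [3, 14]. Bamieh [2] shows that peaks need not correspond to lightly damped modes. We know of no earlier converse of the level test.

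Two classical ideas enter the proofs. The motion of imaginary Hamiltonian eigenvalues under semidefinite perturbations belongs to Krein's theory, see [15, 9]. Our elementary moves are analogues for pencils of those that Lalonde and McDuff [8] use for positive paths of symplectic matrices. The bound $m+2$ comes from counting signs in a residue identity. This method goes back to Petrowsky [13], and Orevkov [12] uses Abel's theorem in a similar way.

Section 2 collects elementary facts. Sections 3 and 4 contain the construction, and Section 5 gives the characterization. Sections 6 and 7 examine the need for the rescaling and for many inputs.

## 2. Preparation

The crossing number is unchanged when all $\varphi_k$ are composed with the same increasing homeomorphism of $\mathbb R$. Finitely many strict sign changes persist under small perturbations, so the inequality $\nu\le n$ passes to pointwise limits.

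We often use the variable $t=\omega^2/(1+\omega^2)\in[0,1]$. The first lemma is a known form of the level test, and we include a proof for completeness.

**Lemma 2.1.** *Let $T$ have order $n$ and $m$ inputs, and put $q=|\det(j\omega I-A)|^2/(1+\omega^2)^n$. Then $q>0$ on $[0,1]$, and*
$$P(t,\lambda)=q(t)\prod_{k=1}^m(\lambda-\sigma_k^2)\tag{3}$$
*is a real polynomial of degree at most $n$ in $t$. For every $r$ we have $\nu(\sigma_1,\dots,\sigma_r)\le n$. Each level $\gamma>\min\sigma_1$ is attained by $\sigma_1$ at most $n$ times.*

**Proof.** A minor of $T(s)$, multiplied by $\det(sI-A)$, is a minor of $\begin{bmatrix}sI-A&B\\-C&D\end{bmatrix}$. It is therefore a real polynomial of degree at most $n$. By the Cauchy–Binet formula, the coefficients of $(1+\omega^2)^nP$ with respect to $\lambda$ are even polynomials in $\omega$ of degree at most $2n$. Since $\omega^{2i}/(1+\omega^2)^n=t^i(1-t)^{n-i}$, the assertion on $P$ follows. We have $q>0$ because $A$ is Hurwitz and $q(1)=1$.

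Consider finitely many sign changes of the functions $\sigma_k-c$, where necessarily $c>0$. After a small change of $c$ we have $P(0,c^2)\ne0$. Each sign change gives a zero of $\sigma_k-c$ in $0<t<1$. The $\sigma_k$ are locally Lipschitz there, so a point at which $l$ of them equal $c$ is a root of $P(\cdot,c^2)$ of multiplicity at least $l$. Hence there are at most $n$ sign changes.

Finally, if $\gamma>\min\sigma_1$, then $P(\cdot,\gamma^2)$ is nonzero at a minimizer of $\sigma_1$, so it has at most $n$ roots. □

For $N\ge1$ and an integer vector $\chi=(\chi_0,\dots,\chi_N)$, put
$$V(\chi)=\sum_{i=1}^N|\chi_i-\chi_{i-1}|.$$
Given frequencies $\omega_0<\dots<\omega_N$ and a level $c$, the *threshold vector* of $\varphi$ is defined by $\chi_i=\#\{k:\varphi_k(\omega_i)>c\}$. Raising $c$ slightly does not change this vector, and then $|\chi_i-\chi_{i-1}|$ of the curves change sides between $\omega_{i-1}$ and $\omega_i$. Thus $V(\chi)\le\nu(\varphi)$.

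The next lemma will serve to break ties.

**Lemma 2.2.** *Let $\chi\le\chi'$ be distinct integer vectors with $V(\chi),V(\chi')\le n$. Then some entry with $\chi_i<\chi_i'$ can be raised by one so that the resulting vector still has $V\le n$.*

**Proof.** Put $d=\chi'-\chi$. Suppose an index $i$ with $d_i>0$ has a neighbour $i'$ with $\chi_{i'}>\chi_i$. Then raising $\chi_i$ does not increase $V$.

Otherwise $\chi_i\ge\chi_{i'}$ whenever $d_i>0$ and $i'$ is a neighbour of $i$. The increments of $\chi$ and $d$ then never have opposite signs, so $V(\chi')=V(\chi)+V(d)$. If $d$ is constant, so is $\chi$, and raising $\chi_0$ gives $V=1$. If $d$ is nonconstant and positive at an end, raising that end costs $1\le V(d)$. In the remaining case $V(d)\ge2$, and any $i$ with $d_i>0$ will do. □

A *chain* is a sequence $\chi^0=(0,\dots,0),\ \chi^1,\dots,\ \chi^M=(r,\dots,r)$ in which each vector arises from the preceding one by raising one entry by one, and all vectors have $V\le n$. Its length is $M=r(N+1)$. We write $\ell(k,i)$ for the step at which entry $i$ reaches the value $k$.

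## 3. Raising a Hamiltonian pencil

In this section we lift a chain to an increasing sequence of symmetric matrices. Let
$$J=\begin{bmatrix}0&1\\-1&0\end{bmatrix},\qquad \mathcal J=\underbrace{J\oplus\dots\oplus J}_{n}\oplus\,0_r .$$
For a real symmetric matrix $H$ of size $2n+r$ and a finite frequency $\omega$, put
$$\iota(H,\omega)=\pi(H+j\omega\mathcal J)-n,$$
where $\pi$ counts positive eigenvalues.

Call a real invertible matrix $X$ *admissible* if $X^\top\mathcal JX=\mathcal J$. By Sylvester's law of inertia, $\iota(X^\top HX,\omega)=\iota(H,\omega)$. We write
$$H\to H'\quad\text{if}\quad H\preceq X^\top H'X\ \text{ for some admissible }X.$$
The same notation is used for direct summands, with the corresponding summand of $\mathcal J$. The relation is transitive and compatible with direct sums. Permutations of the $2\times2$ blocks, and of the last $r$ coordinates, are admissible.

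Our building blocks are
$$\Delta_\pm(\xi)=\pm\begin{bmatrix}\xi&0\\0&1\end{bmatrix},\qquad \xi\neq0 .$$
The matrix $\Delta_\pm(\xi)+j\omega J$ has determinant $\xi-\omega^2$. The block therefore contributes $\pm1$ to $\iota$ when $\omega^2<\xi$, and $0$ when $\omega^2>\xi$. A block with $\xi<0$ never contributes, and we call it *idle*.

**Lemma 3.1.** *The following relations hold.*

(a) $\Delta_+(\xi)\to\Delta_+(\eta)$ *and* $\Delta_-(\eta)\to\Delta_-(\xi)$ *for* $\xi\le\eta$.

(b) $\Delta\to\Delta'$ *for any two idle blocks* $\Delta,\Delta'$.

(c) $\Delta_+(\xi)\oplus(-1)\to\Delta_-(-\xi)\oplus(1)$ *for every* $\xi\ne0$.

(d) $\Delta_+(\xi)\oplus\Delta_-(\eta)\to\Delta_+(\xi')\oplus\Delta_-(\eta')$ *whenever* $\xi<\eta$ *and* $\xi'>\eta'$.

**Proof.** In (a) take $X=I$.

For $\xi=-a^2<0$, the admissible matrix $\begin{bmatrix}0&-1/a\\a&0\end{bmatrix}$ transforms $\Delta_+(\xi)$ into $\Delta_-(\xi)$. So the sign of an idle block can be changed at will, and (b) follows from (a).

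The quadratic forms in (c) are $\xi u^2+y^2-z^2$ and $\xi u^2-y^2+z^2$. Replacing $z$ by $z+2y$ is admissible, because the skew form does not involve $z$. After this substitution the second form exceeds the first by $2(y+z)^2$.

In (d) the first form is $\xi u_1^2-\eta u_2^2+y_1^2-y_2^2$. With $v=u_1+u_2$ and $w=u_1-u_2$, its $u$-part is
$$\frac{\xi+\eta}{2}\,vw+\frac{\xi-\eta}{4}\,(v^2+w^2).$$
Let $L$ be the hyperbolic rotation of $(u_1,u_2)$ given by $(v,w)\mapsto(\tau v,w/\tau)$. The map $(u,y)\mapsto(Lu,L^{-\top}y)$ is admissible and preserves $y_1^2-y_2^2$. Apply it to the second form and subtract the first. The difference is a form in $v,w$ alone. Its coefficient of $vw$ does not depend on $\tau$, its coefficient of $w^2$ is at least $(\eta-\xi)/4>0$, and its coefficient of $v^2$ tends to $+\infty$ with $\tau$. It is therefore nonnegative for large $\tau$. □

Fix numbers $0<\xi_1<\dots<\xi_N$. To each $\chi\in\{0,\dots,r\}^{N+1}$ with $V(\chi)\le n$ we attach a diagonal matrix $\Delta[\chi]$, made up of:

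- for each $i\ge1$, exactly $|\chi_{i-1}-\chi_i|$ blocks $\Delta_\pm(\xi_i)$, with the sign of $\chi_{i-1}-\chi_i$;
- $n-V(\chi)$ idle blocks $\Delta_+(-1)$;
- in the last $r$ places, $\chi_N$ entries $+1$ and $r-\chi_N$ entries $-1$.

With $\xi_0=-\infty$ and $\xi_{N+1}=+\infty$, summing the contributions gives
$$\iota(\Delta[\chi],\omega)=\chi_i\qquad\text{for }\xi_i<\omega^2<\xi_{i+1},\tag{4}$$
and the pencil is nonsingular at these frequencies. At $\omega^2=\xi_i$ we have $\iota=\min(\chi_{i-1},\chi_i)$, and the pencil has nullity $|\chi_{i-1}-\chi_i|$.

**Lemma 3.2.** *For every chain there are matrices $H_0\preceq H_1\preceq\dots\preceq H_M$ such that $H_0=\Delta[0]$, each $H_l$ is obtained from $\Delta[\chi^l]$ by an admissible congruence, and $\operatorname{rank}(H_l-H_{l-1})\le4$.*

**Proof.** Let $\chi'$ follow $\chi$ in the chain, entry $i$ being raised. At $\xi_i$, this either removes a block $\Delta_+(\xi_i)$ or adds a block $\Delta_-(\xi_i)$. At $\xi_{i+1}$, it either removes a block $\Delta_-(\xi_{i+1})$ or adds a block $\Delta_+(\xi_{i+1})$. The idle blocks needed below are present because $V(\chi')\le n$, and Lemma 3.1(b) lets us adjust them freely.

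Let $0<i<N$. If one block is removed and one is added, (a) applies. If both are removed, or both are added, (d) gives respectively
$$\Delta_+(\xi_i)\oplus\Delta_-(\xi_{i+1})\to\Delta_+(-1)\oplus\Delta_-(-2),$$
$$\Delta_+(-2)\oplus\Delta_-(-1)\to\Delta_+(\xi_{i+1})\oplus\Delta_-(\xi_i).$$
For $i=0$ only $\xi_1$ is involved, and we use $\Delta_-(\xi_1)\to\Delta_-(-1)$ or $\Delta_+(-1)\to\Delta_+(\xi_1)$. For $i=N$ only $\xi_N$ is involved, and one scalar entry changes from $-1$ to $+1$. This is (c) with $\xi=\xi_N$ or $\xi=-\xi_N$.

Each case involves a summand of size at most four. So there is an admissible $X$ for which $X^\top\Delta[\chi']X-\Delta[\chi]$ is positive semidefinite of rank at most four. If $H_{l-1}=Y^\top\Delta[\chi]Y$, we put $H_l=(XY)^\top\Delta[\chi'](XY)$. □

## 4. From pencils to systems

The matrices $H_l$ prescribe what the level test should report at $M+1$ heights. We now construct a single system which approximately does this.

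**Lemma 4.1.** *Let $G$ be a real $(2n+r)\times m$ matrix, let $E$ be a positive definite diagonal $m\times m$ matrix, and put*
$$\widehat H(\mu)=\Delta[0]+G(\mu I+E)^{-1}G^\top,\qquad\mu>0.$$
*For all large $\kappa$ there is a system (2) with $m$ inputs such that*
$$\#\{k:\sigma_k(\omega)^2>\kappa+\mu\}=\iota(\widehat H(\mu),\omega)\tag{5}$$
*for all $\mu>0$ and all finite $\omega$. The functions $\sigma_k^2-\kappa$, $k\le m$, do not depend on $\kappa$.*

**Proof.** The matrix $L_0=\Delta[0]+j\omega\mathcal J$ is nonsingular with $n$ positive eigenvalues. Put $F(\omega)=-E-G^\top L_0^{-1}G$. We compute the inertia of
$$\begin{bmatrix}L_0&G\\G^\top&-(\mu I+E)\end{bmatrix}$$
by means of both Schur complements, and obtain
$$\pi(\widehat H(\mu)+j\omega\mathcal J)=n+\pi(F(\omega)-\mu I).$$
It remains to find a system (2) with $T(j\omega)^{\mathsf H}T(j\omega)=\kappa I+F(\omega)$. We have
$$(\Delta_+(-1)+j\omega J)^{-1}=\frac{Y}{1+j\omega}+\frac{Y^\top}{1-j\omega},\qquad Y=\frac12\begin{bmatrix}-1&-1\\1&1\end{bmatrix},$$
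and $Y$ has rank one. Put $z=(1-j\omega)/(1+j\omega)$, so that $|z|=1$ and $1/(1+j\omega)=(1+z)/2$. It follows that
$$F(\omega)=F_1+zU^\top W+\bar zW^\top U$$
with a constant real symmetric $F_1$ and real $n\times m$ matrices $U,W$. For large $\kappa$, the system
$$T(s)=\begin{bmatrix}U+\dfrac{1-s}{1+s}\,W\\[2mm] (\kappa I+F_1-U^\top U-W^\top W)^{1/2}\end{bmatrix}$$
has the form (2) and gives the required factorization. □

**Lemma 4.2.** *Let a chain, frequencies $\omega_0<\dots<\omega_N$ in $[0,\infty]$, and $\theta\in(0,1)$ be given. There are a system (2) with $4M$ inputs and disjoint compact intervals $I_1>I_2>\dots>I_M$ such that, for all $k\le r$,*
$$\sigma_k(\omega_i)\in I_{\ell(k,i)},\qquad \sigma_k(\omega)\in\operatorname{co}\big(I_{\ell(k,i-1)}\cup I_{\ell(k,i)}\big)\quad\text{for }\omega_{i-1}\le\omega\le\omega_i.\tag{6}$$
*Moreover, $\sigma_r>\theta\|T\|_\infty$ on $[0,\infty]$.*

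**Proof.** 1) Choose $\xi_i$ with $\omega_{i-1}^2<\xi_i<\omega_i^2$, and take the matrices $H_l$ of Lemma 3.2. Write $H_l-H_{l-1}=G_lG_l^\top$, where $G_l$ has four columns. For small $\delta>0$, apply Lemma 4.1 with
$$G=[\delta G_1,\ \delta^2G_2,\ \dots,\ \delta^MG_M],\qquad E=\delta^2I_4\oplus\delta^4I_4\oplus\dots\oplus\delta^{2M}I_4 .$$
Then
$$\widehat H(\mu)=H_0+\sum_{l=1}^M\frac{\delta^{2l}}{\mu+\delta^{2l}}\,(H_l-H_{l-1}).$$
Put $\mu_l=\delta^{2l+1}$ for $0\le l\le M$. As $\delta\to0$, both $\widehat H(\mu_l)$ and $\widehat H(2\mu_l)$ tend to $H_l$.

2) We show that the counts are stable, uniformly in the frequency. Let $Z_\omega=(1+\omega)^{-1/2}I_{2n}\oplus I_r$. The matrix $Z_\omega(H+j\omega\mathcal J)Z_\omega$ extends to a continuous function of $H$ and $\omega\in[0,\infty]$. Its value at infinity is $jJ\oplus\dots\oplus jJ\oplus H_{22}$, where $H_{22}$ is the last $r\times r$ block of $H$. For $H=\Delta[\chi]$ this value is nonsingular with $n+\chi_N$ positive eigenvalues.

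Let $\Omega=[\omega_{i-1},\omega_i]$, and let $a\le b$ be the two numbers $\chi^l_{i-1},\chi^l_i$. Take $H=\Delta[\chi^l]$. By (4) and the remark following it, the $(n+a)$th largest eigenvalue of the extended matrix is positive on $\Omega$, and the $(n+b+1)$th is negative. By compactness this remains true for nearby $H$. Applying the fixed congruence that leads to $H_l$, we find
$$a\le\iota(H,\omega)\le b\tag{7}$$
for all $H$ near $H_l$ and all finite $\omega\in\Omega$. The same argument gives (7) with $a=b=\chi_i^l$ when $\Omega$ is a small compact neighbourhood of $\omega_i$.

Fix $\delta<1/2$ so small that these finitely many statements apply to $\widehat H(\mu_l)$ and $\widehat H(2\mu_l)$.

3) Define
$$I_l=\{\gamma>0:\ 2\mu_l\le\gamma^2-\kappa\le\mu_{l-1}\},\qquad 1\le l\le M.$$
These intervals are nonempty, disjoint and decreasing.

Let $l_-\le l_+$ be the two numbers $\ell(k,i-1),\ell(k,i)$. At step $l_+$, the entries $i-1$ and $i$ are both at least $k$. At step $l_--1$, both are less than $k$. Hence (5) and (7) give
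$$2\mu_{l_+}\le\sigma_k(\omega)^2-\kappa\le\mu_{l_--1}$$
for finite $\omega\in[\omega_{i-1},\omega_i]$. Continuity covers $\omega=\infty$. This is the second part of (6), and the first follows in the same way from the neighbourhoods of $\omega_i$. The last assertion holds once $\kappa$ is large. □

## 5. Characterization of singular value plots

We can now answer the question of Section 1, first for samples and then for curves.

**Theorem 5.1.** *Let $n,r,N\ge1$, and let $\varphi_1>\dots>\varphi_r$ be functions on a grid $\omega_0<\dots<\omega_N$ in $[0,\infty]$, with all $r(N+1)$ values distinct. There is a system of order $n$ whose values $\sigma_k(\omega_i)$ are in the same strict order as the values $\varphi_k(\omega_i)$ if and only if $\nu(\varphi)\le n$. In that case the system can be taken of the form (2), with $4r(N+1)$ inputs.*

**Proof.** Necessity follows from Lemma 2.1. If $\nu(\varphi)\le n$, the threshold vectors form a chain as the level decreases, and $\ell(k,i)$ is the rank of $\varphi_k(\omega_i)$ from the top. Lemma 4.2 gives the system. □

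**Theorem 5.2.** *Let $n,r\ge1$, and let $\varphi_1\ge\dots\ge\varphi_r$ be continuous real functions on $[0,\infty]$. The following are equivalent.*

(i) $\nu(\varphi)\le n$.

(ii) *For every $\varepsilon>0$ there are a system of order $n$, with any numbers of inputs and outputs, and an increasing homeomorphism $\beta$ of $\mathbb R$, such that*
$$|\beta(\sigma_k(\omega))-\varphi_k(\omega)|<\varepsilon\qquad\text{for all }k\le r,\ \omega\in[0,\infty].$$

*When they hold, the system in (ii) can be taken of the form (2), with $\sigma_r>\theta\|T\|_\infty$ everywhere, for any given $\theta\in(0,1)$.*

**Proof.** Statement (ii) implies (i) by Lemma 2.1 and the remarks preceding it.

Assume (i). Choose $0=\omega_0<\dots<\omega_N=\infty$ so that each $\varphi_k$ oscillates by less than $\varepsilon/2$ on each $[\omega_{i-1},\omega_i]$. As the level decreases, the threshold vectors increase from $(0,\dots,0)$ to $(r,\dots,r)$, and all have $V\le n$. By Lemma 2.2 they can be completed to a chain. The numbers $c_l$ defined by $c_{\ell(k,i)}=\varphi_k(\omega_i)$ then satisfy $c_1\ge\dots\ge c_M$.

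Take the system and the intervals of Lemma 4.2. Since the intervals are disjoint and decreasing, there is an increasing homeomorphism $\beta$ which maps each $I_l$ into $(c_l-\varepsilon/2,c_l+\varepsilon/2)$. Let $\omega\in[\omega_{i-1},\omega_i]$. By (6), the number $\beta(\sigma_k(\omega))$ lies within $\varepsilon/2$ of the segment joining $\varphi_k(\omega_{i-1})$ and $\varphi_k(\omega_i)$. It is therefore within $\varepsilon$ of $\varphi_k(\omega)$. □

**Remark 5.3.** The frequency axis is not deformed in Theorem 5.2. With two states one obtains every unimodal curve, however skewed. With three states one obtains a rising staircase with a small overshoot on each step, so secondary peaks can be placed near any finite set of frequencies. All of this can take place inside the tolerance band of [1, Section 10.3], however thin it is, and with all poles at $-1$.

## 6. The role of the rescaling

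The homeomorphism $\beta$ cannot be omitted, even for one state. Every increasing function has crossing number one, but the unscaled limits are much more special.

**Proposition 6.1.** *Let $\varphi:[0,1]\to\mathbb R$ be strictly increasing. If $\varphi$ is a uniform limit, in the variable $t$, of the functions $\sigma_1^2$ of systems of order one, then $\varphi^{-1}$ is real analytic on $(\varphi(0),\varphi(1))$.*

**Proof.** For the $i$th system write (3) as $a_i(\lambda)+tb_i(\lambda)$. For large $i$ the plot is nonconstant, so $b_i\ne0$. Put $\tau_i=-a_i/b_i$. If $\lambda$ is not real, (3) has no zero $t\in[0,1]$, so $\tau_i(\lambda)\notin[0,1]$.

Let $\Lambda$ be an open interval with closure in $(\varphi(0),\varphi(1))$. For large $i$ and $\lambda\in\Lambda$, the function $\sigma_1^2$ takes the value $\lambda$ exactly once, namely at $t=\tau_i(\lambda)$. Hence $\tau_i\to\varphi^{-1}$ uniformly on $\Lambda$.

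For large $i$, the functions $\tau_i$ thus omit a fixed interval $[0,\eta]$, $\eta>0$, on the domain $(\mathbb C\setminus\mathbb R)\cup\Lambda$. By Montel's theorem, a subsequence converges there to a meromorphic function. This function equals $\varphi^{-1}$ on $\Lambda$. □

## 7. The number of inputs

A *peak* is a strict local maximum of $\sigma_1$ on $[0,\infty]$, endpoints included. Three states allow any number of peaks, by Remark 5.3. We now determine exactly how many inputs these peaks require.

Consider polynomials $P(t,\lambda)$ of degree $3$ in $t$ and degree $m$ in $\lambda$. Let $q(t)$ be the coefficient of $\lambda^m$, and let $a(\lambda)$ be the coefficient of $t^3$. Call $P$ *generic* if it is irreducible over $\mathbb C$, $q$ has three simple roots, and the discriminant with respect to $t$ has $4m$ simple roots, none of which is a root of $a$. These conditions are Zariski open. They hold for $A(t)-\lambda^mB(t)$ with general cubics $A,B$, so they hold on a dense set of real polynomials.

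For generic $P$, the equations $P=P_t=0$ have $4m$ solutions $c=(t_c,\lambda_c)\in\mathbb C^2$, which we call *critical points*. The numbers $\lambda_c$ are distinct, and $P_\lambda P_{tt}\ne0$ at each $c$. This count alone would allow $2m+1$ peaks. The following identity prevents about half of the critical points from lying on the top curve.

**Lemma 7.1.** *Let $P$ be generic and $m\ge2$. If a polynomial $h$ has degree at most $3$ in $t$ and at most $m-2$ in $\lambda$, then*
$$\sum_c\frac{h(c)}{P_\lambda(c)}=0.\tag{8}$$

**Proof.** Let $h_3(\lambda)$ be the coefficient of $t^3$ in $h$, and consider the rational function
$$\rho(\lambda)=\sum_{\zeta:\,P(\zeta,\lambda)=0}\frac{hP_{tt}}{P_t^2}(\zeta,\lambda)-\frac{4h_3(\lambda)}{a(\lambda)} .$$
Near $\lambda_c$, the two roots close to $t_c$ satisfy $P_t^2\sim-2P_{tt}(c)P_\lambda(c)(\lambda-\lambda_c)$. So $\rho$ has at most a simple pole there, with residue $-h(c)/P_\lambda(c)$.

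Near a root of $a$, two roots stay finite and simple. The third tends to infinity, while $a\zeta$ tends to a nonzero limit. For this root, $P_t=a\zeta^2(1+O(1/\zeta))$ and $P_{tt}=4a\zeta(1+O(1/\zeta))$. Its term is therefore $4h_3/a+O(1)$, and $\rho$ has no pole there.

As $\lambda\to\infty$, the roots $\zeta$ tend to the simple roots of $q$, so $\rho=O(\lambda^{-2})$. Hence the residues sum to zero. □

**Theorem 7.2.** *A system of order three with $m$ inputs has at most $m+2$ peaks. For every $m\ge1$ this number is attained.*

**Proof.** 1) Suppose there are at least $p$ peaks, and let $P$ be given by (3). For $\varepsilon\ne0$, the polynomial $(1+\varepsilon\partial_\lambda)^{m-1}P$ has $m$ simple real roots for each $t\in[0,1]$, see Nuij [11]. This property survives small real perturbations. Strict local maxima of the largest root give rise to nearby local maxima after such changes.

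We may therefore assume that $P$ is generic, that $q>0$ on $[0,1]$, and that the largest of the roots $\lambda_1(t)>\dots>\lambda_m(t)$ has at least $p$ local maxima on $[0,1]$.

Call a critical point *top* if it lies on the graph of $\lambda_1$ over $[0,1]$. We have $P_\lambda>0$ at such points. Let $K$ be their number. There are at least $p-2$ interior maxima and $p-1$ interior minima, so $K\ge2p-3$. It suffices to prove
$$K\le2m+2.\tag{9}$$
For $m=1$ this follows from $K\le4m$, so let $m\ge2$.

2) We choose four weights. Put $\lambda_*=\min_{[0,1]}\lambda_1$. If no critical point on the graphs of $\lambda_2,\dots,\lambda_m$ over $[0,1]$ lies above the level $\lambda_*$, set $t_*=0$ and $\lambda'=\lambda_*$.

Otherwise let $c'=(t',\lambda')$ be the highest such point. Let $t_*$ minimize $\lambda_1$. If there is a top critical point at level $\lambda_*$, we take its abscissa as $t_*$. We have $t_*\ne t'$, and after the reflection $t\mapsto1-t$, if necessary, $t_*<t'$.

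In this second case, every level $\lambda\in(\lambda_*,\lambda')$ is crossed between $t_*$ and $t'$ both by $\lambda_1$ and by the branch through $c'$. The polynomial $P(\cdot,\lambda)$, of degree at most three, then has two distinct roots of odd multiplicity. It thus has no multiple root, and no critical point has its level in $(\lambda_*,\lambda')$. At level $\lambda'$, the roots are the double root $t'$ and one point $s\in(t_*,t')$ on the top branch. Hence $\lambda_1<\lambda'$ on $[0,s)$.

In both cases it follows that
$$w_1=t-t_*,\qquad w_2=1-t,\qquad w_3=(t-t_*)(\lambda-\lambda'),\qquad w_4=(1-t)(\lambda-\lambda_*)$$
are nonnegative at all top critical points.

Let $c$ be a real critical point which is neither top nor equal to $c'$. If $\lambda_c\le\lambda_*$, then $w_1w_3\le0$ and $w_2w_4\le0$ at $c$. If $\lambda_c>\lambda_*$, then $\lambda_c>\lambda'$ and $t_c\notin[0,1]$, so $w_1w_2\le0$ and $w_3w_4\le0$. Either way, at most two of the four numbers $w_i(c)/P_\lambda(c)$ are negative. At $c'$ at most three are negative, since $w_3(c')=0$.

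3) Let $\mathcal V_i$ be the space of real polynomials $g$ with $\deg_tg\le1$ and $\deg_\lambda(w_ig^2)\le m-2$. Its dimension is $2\lfloor m/2\rfloor$ for $i=1,2$ and $2\lfloor(m-1)/2\rfloor$ for $i=3,4$. These dimensions sum to $4(m-1)$.

Let $b_i$ be the number of real critical points with $w_i/P_\lambda<0$, plus the number of conjugate pairs of non-real critical points. We claim that $b_i\ge\dim\mathcal V_i$.

Otherwise some nonzero $g\in\mathcal V_i$ vanishes at those real points and makes $g\sqrt{w_i/P_\lambda}$ real at one point of each pair, since these are $b_i$ real linear conditions. All terms of (8) with $h=w_ig^2$ are then nonnegative. Hence $w_ig$ vanishes at all $4m$ critical points. But $w_ig$ has degree at most $2$ in $t$ and at most $(m-1)/2$ in $\lambda$, and it has no factor in common with $P$. By Bézout's theorem on $\mathbb P^1\times\mathbb P^1$, the two polynomials have at most $2m+3(m-1)/2<4m$ common zeros. This proves the claim.

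Summing over $i$ and using part 2), we get
$$4(m-1)\le\sum_{i=1}^4 b_i\le2(4m-K)+1.$$
Since $K$ is an integer, (9) follows.

4) It remains to attain the bound. Choose $0<t_0<\dots<t_m<1$ and put
$$p_i(t)=(t-t_i)^3-\eta^2(t-t_i).$$
For small $\eta>0$ we have $p_0>\dots>p_m$ on $[0,1]$, and the intervals $[t_i-2\eta,t_i+2\eta]$ are disjoint subsets of $(0,1)$. Put $P_i=p_i$ for $0<i<m$, and
$$P_0=p_0+\alpha(p_0-p_1),\qquad P_m=p_m-\alpha(p_{m-1}-p_m),$$
with $\alpha$ so large that $P_0>0>P_m$ on $[0,1]$. The polygonal path with vertices $P_0,\dots,P_m$ passes through every $p_i$.

The polynomials $Q_0=-P_m$ and $Q_i=P_{i-1}-P_i$ are positive on $[0,1]$. By scalar spectral factorization there are real Hurwitz cubics $f_i$ with $|f_i(j\omega)|^2=(1+\omega^2)^3Q_i(t)$. Put $e_i=\delta^{m-i}$ with $0<\delta<1$, and
$$T=\begin{bmatrix}\sqrt{e_1}\,f_1/f_0\quad\cdots\quad\sqrt{e_m}\,f_m/f_0\\[1mm] \operatorname{diag}\big(\sqrt{1-e_1},\dots,\sqrt{1-e_m}\big)\end{bmatrix}.$$
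Only the first row is dynamic, and its entries share a cubic denominator, so $T$ has order three. The matrix $T^{\mathsf H}T$ is diagonal plus rank one. For $\mu>0$, the number $\sigma_1^2-1-\mu$ therefore has the sign of
$$\Pi_\mu(t)=P_m(t)+\sum_{i=1}^m\frac{e_i}{\mu+e_i}\,Q_i(t).$$

For $\mu=ue_i$ with $u>0$ fixed, $\Pi_\mu$ tends to $P_i+Q_i/(1+u)$ as $\delta\to0$. These limits are dense in the polygonal path. So for small $\delta$, each $p_i$ is approximated by some $\Pi_\mu$ closely enough that $\Pi_\mu$ has the signs $-,+,-$ at $t_i-2\eta$, $t_i-\eta/2$, $t_i+\eta/2$, and the sign $+$ at $1$.

This gives one local maximum of $\sigma_1$ near each of $t_0,\dots,t_m$, and one more to the right of $t_m+\eta/2$. Their values exceed $\min\sigma_1$, so they are strict by Lemma 2.1. □

**Remark 7.3.** The pattern $2,1,4,3,\dots,2p,2p-1$ on $2p$ frequencies has crossing number at most three and forces $p$ peaks. Theorem 5.1 realizes it with three states and $8p$ inputs, while Theorem 7.2 requires at least $p-2$. The linear dependence on the number of frequencies in Theorem 5.1 therefore cannot be improved in general.

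## Conclusion

When the numbers of inputs and outputs are free, the crossing bound of the Hamiltonian test characterizes the strict order patterns of the leading singular values of real stable systems of a given order. It also characterizes the uniform limits of their rescaled plots. Further restrictions appear when the gain scale or the number of inputs is fixed. We have determined the largest number of peaks for three states and every number of inputs. The corresponding exact number for four or more states is not determined here.

## References

[1] P. Apkarian, D. Noll, O. Prot: A proximity control algorithm to minimize nonsmooth and nonconvex semi-infinite maximum eigenvalue functions, J. Convex Anal. 16 (2009) 641–666.

[2] B. Bamieh: On the connection between input-output resonances and internal modes of linear time-invariant systems, arXiv:2606.22122 (2026).

[3] M. N. Belur, C. Praagman: An efficient algorithm for computing the $H_\infty$ norm, IEEE Trans. Autom. Control 56 (2011) 1656–1660.

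[4] P. Benner, T. Mitchell: Faster and more accurate computation of the $\mathcal H_\infty$ norm via optimization, SIAM J. Sci. Comput. 40 (2018) A3609–A3635.

[5] S. Boyd, V. Balakrishnan: A regularity result for the singular values of a transfer matrix and a quadratically convergent algorithm for computing its $L_\infty$-norm, Syst. Control Lett. 15 (1990) 1–7.

[6] S. Boyd, V. Balakrishnan, P. Kabamba: A bisection method for computing the $H_\infty$ norm of a transfer matrix and related problems, Math. Control Signals Syst. 2 (1989) 207–219.

[7] N. A. Bruinsma, M. Steinbuch: A fast algorithm to compute the $H_\infty$-norm of a transfer function matrix, Syst. Control Lett. 14 (1990) 287–293.

[8] F. Lalonde, D. McDuff: Positive paths in the linear symplectic group, in: The Arnold–Gelfand Mathematical Seminars, Birkhäuser, Boston (1997) 361–387.

[9] V. Mehrmann, H. Xu: Perturbation of purely imaginary eigenvalues of Hamiltonian matrices under structured perturbations, Electron. J. Linear Algebra 17 (2008) 234–257.

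[10] T. Mitchell, M. L. Overton: On properties of univariate max functions at local maximizers, Optim. Lett. 16 (2022) 2527–2541.

[11] W. Nuij: A note on hyperbolic polynomials, Math. Scand. 23 (1968) 69–72.

[12] S. Yu. Orevkov: Separating semigroup of hyperelliptic curves and of genus 3 curves, St. Petersburg Math. J. 31 (2020) 81–84.

[13] I. Petrowsky: On the topology of real plane algebraic curves, Ann. Math. 39 (1938) 189–209.

[14] A. Quadrat, F. Rouillier, G. Younes: Exact decisions and certified values in $L_\infty$-norm computation from state-space representations, arXiv:2611.15258 (2026).

[15] V. A. Yakubovich, V. M. Starzhinskii: Linear Differential Equations with Periodic Coefficients, Wiley, New York (1975).
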